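# When does training a heavy-tailed generator learn extremal dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A heavy-tailed GAN standardizes $d$-dimensional data to Pareto($\alpha$) margins and feeds a ReLU network with $N$ independent Pareto($\alpha$) variables. Girard, Gobet and Pachebat proved that some choice of weights approximates the stable tail dependence function (stdf) of the data within $O(N^{-1/(d-1)})$. We ask which stdf training selects. The weights minimize the $p$-Wasserstein distance between all $n$ observations and $n$ generated points, with no threshold and with the noise drawn once. We prove that the worst-case asymptotic error on the stdf vanishes as $N$ grows if and only if $\alpha\le p$. This is the range where the population loss is typically infinite. For $\alpha=p$, the empirical loss divided by $\log n$ converges to a transport cost between spectral measures, which for $p=2$ is the squared Hellinger–Kantorovich distance. Training then selects an optimal $N$-atom approximation and attains the rate $N^{-1/(d-1)}$. For $\alpha<p$, the latent dimension plays the role of the number of upper order statistics: max-linear generators are consistent whenever $N\to\infty$ and $N/n\to0$.

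**Keywords:** generative modeling, Wasserstein GAN, tail dependence, infinite moments, unbalanced optimal transport

**MSC2020:** 62G32, 60G70, 49Q22, 68T07

## 1 Introduction

**Statement of the problem.** A simulator of stress scenarios must reproduce the way risk factors become large together. The heavy-tailed GAN of Girard, Gobet and Pachebat [GGP24] is designed for this task. It transforms each margin to a Pareto($\alpha$) law, and fits a network with independent Pareto($\alpha$) inputs to the whole transformed sample.

The guarantee [GGP24, Theorem 2.12] is an infimum over the weights: a generator with a good stdf exists. The stdf, however, depends on a vanishing fraction of the distribution, while the loss is computed from all the data. So it is not clear that minimizing the loss has any useful effect on the stdf. The exponent $\alpha$ raises a second question. It does not affect which stdfs can be approximated, and [GGP24, Section 4] leaves its choice open. We show that, for Wasserstein training, $\alpha$ decides whether the stdf is learned.

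**State of the art.** Pareto inputs were proposed by Huster et al. [HCL+21]. They observed that the usual losses can be infinite for heavy tails, and flattened the ground metric to make them finite. The spectral measures produced by such generators are discrete [LNF23, GGP24].

The consistent estimators of extremal dependence that we know first select extreme observations. Examples are the estimators of factor models in [EKS12, ZBM+23] and the clustering methods of [JW20, FI23]. The generative methods of [LRS25, GD26] also learn an angular law from threshold exceedances. None of these works concerns a generator fitted to the full sample.

Minimum Wasserstein estimators and Wasserstein GANs have been analysed when the population loss is finite [BBR06, BJGR19, BST21]. Convergence results for empirical transport costs likewise use moment assumptions [SH23]. Without moments, the closest work is that of de Valk and Segers [dVS18], who describe the tail limits of quadratic transport plans between regularly varying laws. We study the size of the empirical cost and its minimizers. The limit we find is a cone transport cost in the sense of Liero, Mielke and Savaré [LMS18]; see also [CPSV18], and [BSW18] for the related quantization problem.

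**Our contributions.** Let $\mathcal R_N$ be the large-sample stdf error of the trained generator, in the worst case over targets. For networks of any depth, with weights of any sign, Theorem 2.6 gives three regimes.

| Regime | What drives the loss | Error after training |
|---|---|---|
| $\alpha>p$ | the bulk | $\mathcal R_N=d-1$, the largest possible value |
| $\alpha=p$ | all intermediate scales equally | $\mathcal R_N=O(N^{-1/(d-1)})$ |
| $\alpha<p$ | the largest observations | $\mathcal R_N\to0$ |

The second line rests on a law of large numbers for the Wasserstein cost at the critical moment (Theorem 2.3). The third is the least expected, since for fixed weights a bounded number of observations dominates the loss. We show that the generator can reproduce these observations at a negligible cost in spectral mass. What remains of the loss then identifies the stdf.

**Organization of the paper.** Section 2 contains the setting and the main results. Section 3 extends them to neural discriminators and examines resampled noise. Section 4 concludes. Appendix A collects standard tools and Appendix B contains the proofs.

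**Notations.**

- Throughout, $d\ge2$, $N\ge2$, $\alpha>0$ and $p\ge1$. We write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$, and $(e_k)$ is the canonical basis.
- $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ its unit sphere and $\mathcal W_p$ the associated Wasserstein distance. The total mass of a measure $S$ is $|S|$.
- The Pareto($\alpha$) law has survival function $z^{-\alpha}$ on $[1,\infty)$.
- $\mathbb H_\alpha$ is the set of continuous $h:\mathbb R^d\to\mathbb R$ with $h(ty)=t^\alpha h(y)$ for $t\ge0$. For $x\ge0$ it contains $h_x(y)=\max_j x_j(y_j)_+^\alpha$.
- Limits of random quantities are in probability.

## 2 Learning dependence in extreme regions with a Wasserstein loss: Theory

### 2.1 Measuring dependence in extremes

For a finite measure $S$ on $\mathbb S$, define $\nu_S$ by
$$\int f\,d\nu_S=\int_0^\infty\!\!\int_{\mathbb S}f(t^{-1/\alpha}u)\,S(du)\,dt .$$
A random vector $Y$ has *spectral measure* $S$, possibly zero, if $t\,\mathbb P(t^{-1/\alpha}Y\in\cdot)\to\nu_S$ as $t\to\infty$, in the sense of Section A.1.

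Let $\mathcal F$ be the set of continuous cdfs on $\mathbb R^d$ that have a stdf
$$\ell_F(x)=\lim_{t\to\infty}t\,\mathbb P\big(\exists j:\ 1-F_j(X_j)\le x_j/t\big),\qquad X\sim F .$$
For $F\in\mathcal F$, the vector with coordinates $Y_j=(1-F_j(X_j))^{-1/\alpha}$ has a spectral measure $S_F$ carried by the non-negative orthant, and
$$\ell_F(x)=\int h_x\,dS_F,\qquad \int u_j^\alpha\,S_F(du)=1 ;\tag{2.1}$$
see [HF06, Section 6.1]. Consequently $1\le|S_F|\le d^{1+\alpha/2}$.

**Definition 2.1.** A random vector $A$ *represents* $S$, written $A\triangleleft S$, if $\mathbb E\,h(A)=\int h\,dS$ for all $h\in\mathbb H_\alpha$. Set
$$T_\alpha(S,S')=\inf\{\mathbb E\|A-B\|^\alpha:\ A\triangleleft S,\ B\triangleleft S'\}.$$

If $A\triangleleft S_F$, then $(A_j^\alpha)_j$ generates the D-norm $\ell_F$ in the sense of [Fal19]. Thus $T_\alpha$ optimizes over the many generators of a D-norm. Since $\mathbb R^d$ is the metric cone over $\mathbb S$, the cost $T_2$ is the squared Hellinger–Kantorovich distance on the sphere [LMS18, Section 7].

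### 2.2 Generators and their training

**Networks.** For each $N$, fix a multilayer perceptron $G_\theta:\mathbb R^N\to\mathbb R^d$ with ReLU, LeakyReLU or identity activations, and a compact parameter set $\Theta_N$. We assume:

**(H)** On $[1,\infty)^N$, the class contains every map $z\mapsto Wz$ with $W\in[0,d]^{d\times N}$.

This holds if every layer has at least $d$ neurons and each parameter ranges over an interval containing $[0,d]$.

Let $w_k(\theta)$ be the image of $e_k$ by the network with its biases removed. That network is Lipschitz, positively homogeneous and at bounded distance from $G_\theta$, uniformly in $\theta$. Hence there is $\Lambda_N\ge1$ such that, for all $\theta\in\Theta_N$,
$$\|w_k(\theta)\|\le\Lambda_N,\qquad \|G_\theta(z)-z_kw_k(\theta)\|\le\Lambda_N\,z_{(2)},\tag{2.2}$$
whenever $z\in[1,\infty)^N$ has largest coordinate $z_k$ and second largest coordinate $z_{(2)}$.

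Let $Z$ have $N$ independent Pareto($\alpha$) coordinates. Since $\mathbb P(Z_{(2)}>r)\le N^2r^{-2\alpha}$, the law $Q_\theta$ of $G_\theta(Z)$ has spectral measure
$$S_\theta=\sum_{k:\,w_k\ne0}\|w_k\|^\alpha\,\delta_{w_k/\|w_k\|}.$$
Put $\lambda_\theta(x)=\sum_kh_x(w_k)$ and $m_j=\lambda_\theta(e_j)$. If every $m_j$ is positive, $Q_\theta$ has stdf $\ell_\theta(x)=\lambda_\theta(x_1/m_1,\dots,x_d/m_d)$. We use the error of [GGP24]:
$$\mathrm{Err}(\theta)=\sup_{x\in[0,1]^d}|\ell_F(x)-\ell_\theta(x)|\le d-1 .$$
If some $m_j$ vanishes, we set $\mathrm{Err}(\theta)=d-1$. The function $\lambda_\theta$ is $m_j$-Lipschitz in $x_j$, and $\ell_F(e_j)=1$. Therefore, in all cases,
$$\mathrm{Err}(\theta)\le(d+1)\sup_{x\in[0,1]^d}|\ell_F(x)-\lambda_\theta(x)|.\tag{2.3}$$

**Training.** Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. with cdf $F\in\mathcal F$. Following [GGP24, Algorithm 1], set
$$Y_j^{(i)}=\big(1-\hat F_j(X_j^{(i)})\big)^{-1/\alpha}.$$
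Here $\hat F_j$ is either the true margin or $n/(n+1)$ times the empirical margin. All results cover both versions.

Draw independent copies $Z^{(1)},\dots,Z^{(n)}$ of $Z$, independently of the data. Let $P_n$ and $Q_{\theta,n}$ be the empirical laws of the $Y^{(i)}$ and of the $G_\theta(Z^{(i)})$. The trained parameter $\hat\theta$ is any measurable minimizer over $\Theta_N$ of
$$L_n(\theta)=\mathcal W_p^p(P_n,Q_{\theta,n}).$$
Its worst-case asymptotic error is
$$\mathcal R_N=\sup_{F\in\mathcal F}\ \limsup_{n\to\infty}\ \mathbb E\,\mathrm{Err}(\hat\theta).$$

When $\alpha\le p$, the population version of $L_n(\theta)$ is infinite unless $S_\theta=S_F$. Indeed, a coupling of finite cost satisfies $\mathbb P(\|Y-G_\theta(Z)\|>r)=o(r^{-\alpha})$, which forces equal spectral measures. For the Gumbel targets used in [GGP24], the population loss is thus infinite at every $\theta$.

### 2.3 New learning results for the stdf

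We begin with the regime where the population loss is finite.

**Proposition 2.2.** *Let $\alpha>p$. For every $N$ and $\eta>0$, there is $F\in\mathcal F$ such that $\mathbb P(\mathrm{Err}(\hat\theta)\ge d-1-\eta)\to1$ as $n\to\infty$. If the classes consist only of the linear maps in (H), one $F$ works for all $N$.*

At $\alpha=p$ the empirical cost diverges, and its leading term depends only on the tails.

**Theorem 2.3.** *Let $\alpha\ge1$. Let $P_n$ and $P_n'$ be the empirical laws of two i.i.d. samples of size $n$, from laws with spectral measures $S$ and $S'$. Then*
$$\frac{\mathcal W_\alpha^\alpha(P_n,P_n')}{\log n}\longrightarrow T_\alpha(S,S').$$

When the second law is $\delta_0$, this is a case of Feller's weak law of large numbers [Fel71, Section VII.7]. To describe the effect on training, define
$$q_N(S)=\inf_{u_1,\dots,u_N\in\mathbb S}\int\mathrm{dist}\Big(u,\bigcup_{k}\mathbb R_+u_k\Big)^\alpha S(du).$$

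**Theorem 2.4.** *Let $\alpha=p$, and fix $N$ and $F\in\mathcal F$. As $n\to\infty$,*
$$\sup_{\theta\in\Theta_N}\Big|\frac{L_n(\theta)}{\log n}-T_\alpha(S_F,S_\theta)\Big|\longrightarrow0 .\tag{2.4}$$
*Moreover $T_\alpha(S_F,S_{\hat\theta})\to q_N(S_F)$, and this limit is the minimum of $T_\alpha(S_F,\cdot)$ over all measures with at most $N$ atoms. Finally,*
$$\mathrm{Err}(\hat\theta)\le C(d,\alpha)\,q_N(S_F)^{1/\alpha}+o_{\mathbb P}(1).$$

The trained tail is therefore asymptotically optimal for $T_\alpha$, however poorly the network fits the bulk. A target with at most $N$ spectral atoms is recovered exactly in the limit. For $\alpha=2$, the criterion $q_N$ is that of spherical principal-components clustering [FI23], which Wasserstein training thus performs without a threshold.

In the last regime, $N$ grows with $n$. We also consider the *max-linear class*
$$G(z)=\max_k z_kw_k\ \text{ (componentwise)},\qquad w_k\in[0,d]^d .$$
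It satisfies (2.2), so the definitions of Section 2.2 apply to it.

**Theorem 2.5.** *Let $\alpha<p$, $F\in\mathcal F$ and $N=N_n\to\infty$. Assume one of the following:*

*(a) the networks satisfy (H), and $\Lambda_NN^{2/\alpha}=o(n^{1/\alpha-1/q})$ for some $q\in(\alpha,2\alpha)$ with $q\le p$;*

*(b) the class is max-linear, and $N/n\to0$.*

*Then $\mathrm{Err}(\hat\theta)\to0$.*

At fixed depth, with widths and parameter bounds polynomial in $N$, condition (a) allows $N$ to be a small power of $n$. The conditions in (b) are those classically imposed on the number of upper order statistics. No second-order condition on $F$ is needed.

The three regimes combine into our main result.

**Theorem 2.6.** *Under (H):*

1. *if $\alpha>p$, then $\mathcal R_N=d-1$ for every $N$;*
2. *if $\alpha=p$, then $\mathcal R_N\le C(d,p)\,N^{-1/(d-1)}$;*
3. *if $\alpha<p$, then $\mathcal R_N\to0$ as $N\to\infty$.*

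*In particular, $\mathcal R_N\to0$ if and only if $\alpha\le p$.*

## 3 Consequences for the training algorithm

### 3.1 Neural discriminators

For $p=1$, the loss $L_n$ is the Wasserstein GAN objective with all 1-Lipschitz discriminators. A small network class suffices. For $x\in[0,1]^d$ and $b\ge0$, let
$$\phi_{x,b}(y)=\big(\max_jx_jy_j-b\big)_+ .$$
This is a ReLU network of width $O(d)$ and depth $O(\log d)$.

**Corollary 3.1.** *Let $\mathcal D=-\mathcal D$ be a set of $\kappa$-Lipschitz functions containing every $\phi_{x,b}$. Theorem 2.6 holds with $p=1$ for minimizers of*
$$L_n^{\mathcal D}(\theta)=\sup_{f\in\mathcal D}\int f\,d(P_n-Q_{\theta,n}),$$
*with a constant that also depends on $\kappa$.*

### 3.2 Resampling the noise

Implementations often draw fresh noise at each step. The objective is then the expectation of the loss over the noise. For $\alpha\le p$ this changes the outcome, but at $\alpha=p$ clipping the noise during training restores it.

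**Proposition 3.2.** *(a) If $\alpha\le p$, then $\mathbb E[L_n(\theta)\mid\text{data}]=\infty$ whenever $S_\theta\ne0$.*

*(b) Let $\alpha=p$, and let $L_n'$ be the loss computed with the noise variables $\min(Z_k^{(i)},n^{1/\alpha})$. Then Theorem 2.4 holds with $\mathbb E[L_n'(\theta)\mid\text{data}]$ in place of $L_n(\theta)$.*

By (a), a finite objective with fresh, unclipped noise requires the generator to discard its tail. This agrees with the loss of tails that [HCL+21] report for an energy distance with infinite expectation.

## 4 Conclusion

The standardization exponent $\alpha$ should not exceed the order $p$ of the transport loss. If it does, training offers no worst-case guarantee on extremal dependence. At equality, training finds the best $N$-atom spectral measure for the cost $T_\alpha$. Below $p$, with the noise drawn once, the latent dimension takes over the role of the threshold.

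These results are asymptotic and concern global minimizers, and we report no experiments. At $\alpha=p$ the tail outweighs the bulk only by a factor $\log n$, so convergence should be expected to be slow. For $\alpha<p$ we prove no rate. It remains open whether that regime matches the rates of threshold methods.

## A Theoretical background

### A.1 Convergence of tail measures

Let $\mathcal T$ be the set of Lipschitz functions that vanish near $0$ and are constant outside a ball. For measures that are finite away from $0$, we write $\mu_n\to\nu$ if $\int f\,d\mu_n\to\int f\,d\nu$ for all $f\in\mathcal T$. This is the $M_0$-convergence of [HL06]. It is metrizable, and it extends to all bounded, $\nu$-a.e. continuous $f$ vanishing near $0$. Countably many test functions determine it, so the extension also holds for convergence in probability.

For $h\in\mathbb H_\alpha$ with $h\ge0$ and for $b>0$, we have $\nu_S(h>b)=b^{-1}\int h\,dS$ and $\nu_S(h=b)=0$.

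### A.2 Uniform order statistics

The uniform order statistics $(U_{m:n})_m$ have the law of $(\Gamma_m/\Gamma_{n+1})_m$, where the $\Gamma_m$ are the partial sums of independent unit exponentials. By the strong law,
$$\max_m\Big(\frac{nU_{m:n}}m+\frac m{nU_{m:n}}\Big)=O_{\mathbb P}(1),\qquad\max_{m\ge m_n}\Big|\frac{(n+1)U_{m:n}}m-1\Big|\to0\ \text{ if }m_n\to\infty.\tag{A.5}$$

### A.3 Matching clouds

A *cloud* is a finite family of points of $\mathbb R^d$. For two clouds $a$ and $b$, let $D(a,b)$ be the minimum of $(\sum_i\|a_i-b_i\|^p)^{1/p}$ over all ways of padding them with zeros and reordering them. The origin thus acts as a reservoir of mass, as the boundary does in [FG10]. The function $D$ satisfies the triangle inequality. If both clouds have $n$ points, their empirical laws satisfy
$$D^p\le n\,\mathcal W_p^p\le2^pD^p.\tag{A.6}$$
For the second inequality, pair with each other the points that were matched to the origin.

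## B Proofs of claims

### B.1 Regularity of the samples

For a random cloud $(y_i)_{i\in[n]}$, set
$$K_n=\sup_{r>0}\frac{r^\alpha}n\,\#\{i:\|y_i\|\ge r\},\qquad\mu_{n,k}=\frac1k\sum_i\delta_{(k/n)^{1/\alpha}y_i}.$$
A sequence of clouds is *$S$-regular* if $K_n=O_{\mathbb P}(1)$ and $\mu_{n,k}\to\nu_S$ for every real sequence $k\to\infty$ with $k/n\to0$.

**Lemma B.1.** *(a) An i.i.d. sample from a law with spectral measure $S$ is $S$-regular.*

*(b) Let $F\in\mathcal F$ possibly depend on $n$. Suppose that $k\to\infty$, $k/n\to0$ and $(n/k)\,\mathbb P((k/n)^{1/\alpha}Y\in\cdot)\to\nu_S$. Then both versions of the standardized sample satisfy $K_n=O_{\mathbb P}(1)$ and $\mu_{n,k}\to\nu_S$. In particular, they are $S_F$-regular when $F$ is fixed.*

*Proof.* For an i.i.d. sample and $f\in\mathcal T$, the variable $\int f\,d\mu_{n,k}$ has mean tending to $\int f\,d\nu_S$ and variance $O(1/k)$. We also have $\mathbb P(\|Y\|\ge r)\le cr^{-\alpha}$ for all $r$, with $c=d^{1+\alpha/2}$ in case (b). The quantile transform and (A.5) give $K_n=O_{\mathbb P}(1)$. This proves (a), and (b) for true margins.

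With empirical margins, each coordinate takes the values $((n+1)/m)^{1/\alpha}$, $m\in[n]$. Hence $K_n\le2d^{1+\alpha/2}$. Passing from true to empirical margins multiplies the $m$-th largest entry of a coordinate by $((n+1)U_{m:n}/m)^{1/\alpha}$. By (A.5), all but $d\sqrt k$ points therefore move by a relative amount at most $\delta_n=o_{\mathbb P}(1)$. When $\delta_n\le1/2$, such a move changes $f$ by $O(\delta_n)$, and only for rescaled points in a fixed annulus. That annulus contains $O_{\mathbb P}(k)$ points. So $\int f\,d\mu_{n,k}$ changes by $O_{\mathbb P}(k^{-1/2}+\delta_n)$. □

### B.2 Proof of Theorem 2.3

Here $p=\alpha\ge1$. We prove the theorem for arbitrary $S$-regular and $S'$-regular sequences of clouds.

**Lemma B.2.** *The infimum defining $T_\alpha$ is attained by a bounded pair $(A,B)$, and $T_\alpha$ is weakly lower semicontinuous.*

*Proof.* Given $(A,B)$, let $R^\alpha=\|A\|^\alpha+\|B\|^\alpha$. On the compact set $\{\|a\|^\alpha+\|b\|^\alpha=1\}$, define
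$$\pi=\mathbb E\big[R^\alpha\,\delta_{(A,B)/R};\ R>0\big].$$
This measure has mass $|S|+|S'|$, and it integrates $\alpha$-homogeneous functions of $(a,b)$ as the pair does. Conversely, every finite $\pi\neq0$ on that set comes from the bounded pair $|\pi|^{1/\alpha}(a,b)$ with $(a,b)\sim\pi/|\pi|$.

So $T_\alpha(S,S')$ is the infimum of $\int\|a-b\|^\alpha d\pi$ under the constraints $\int h(a)\,d\pi=\int h\,dS$ and $\int h(b)\,d\pi=\int h\,dS'$ for $h\in\mathbb H_\alpha$. The objective and the constraints pass to weak limits. Both claims follow by compactness. □

**Lemma B.3.** *Let $y$ and $y'$ be $S$-regular, for the same $S$. Then:*

*(a) $(n\log n)^{-1}\sum_ih(y_i)\to\int h\,dS$ for all $h\in\mathbb H_\alpha$;*

*(b) $D(y,y')^\alpha=o_{\mathbb P}(n\log n)$.*

*Proof.* Fix $\delta>0$, and put $\rho=1+\delta$ and $J=\lfloor\log n/\log\rho\rfloor$. Partition $\mathbb S$ into finitely many $S$-continuity sets $A_b$ of diameter at most $\delta$.

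Write $t_i=n\|y_i\|^{-\alpha}$, so that $\#\{i:t_i\le t\}\le K_nt$. The points with $t_i<1$ contribute at most $K_n^2$ to $n^{-1}\sum_i\|y_i\|^\alpha$. Those with $t_i\ge\rho^J$ contribute at most $\rho$. Every other point lies in one of the cells
$$\{\rho^l\le t_i<\rho^{l+1},\ y_i/\|y_i\|\in A_b\},\qquad0\le l<J .$$
Let $n_{l,b}$ be the cell counts, and let $\varepsilon_{l,b}=|\rho^{-l}n_{l,b}-\delta S(A_b)|$.

On $\{K_n\le K\}$, the $\varepsilon_{l,b}$ are uniformly bounded. Regularity with $k=\rho^l$ gives $\varepsilon_{l,b}\to0$ along every sequence $l=l_n\in[\sqrt J,J-\sqrt J]$. Hence $\mathbb E[\varepsilon_{l,b};K_n\le K]\to0$ uniformly over that range of $l$. Since $K_n=O_{\mathbb P}(1)$,
$$\sum_{l,b}\varepsilon_{l,b}=o_{\mathbb P}(\log n).\tag{B.7}$$

(a) Choose $u_b\in A_b$. In the cell $(l,b)$ we have $|h(y_i)/n-\rho^{-l}h(u_b)|\le\rho^{-l}\omega(\delta)$, where $\omega$ depends only on $h$ and $\omega(0+)=0$. By (B.7),
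$$\Big|\frac1{n\log n}\sum_ih(y_i)-\frac\delta{\log\rho}\sum_bh(u_b)S(A_b)\Big|\le\frac\delta{\log\rho}\,\omega(\delta)|S|+o_{\mathbb P}(1).$$
Let $\delta\to0$.

(b) Match as many points as possible within each cell, and send all other points to $0$. In the cell $(l,b)$, a matched pair costs at most $(2\delta)^\alpha n\rho^{-l}$ and an unmatched point at most $n\rho^{-l}$. Applying (B.7) to both clouds gives
$$\frac{D(y,y')^\alpha}{n\log n}\le(2\delta)^\alpha\frac\delta{\log\rho}|S|+o_{\mathbb P}(1).$$
Let $\delta\to0$. □

Now let $y$ be $S$-regular and let $y'$ be $S'$-regular.

*Lower bound.* Choose uniformly one pair of an optimal matching, and divide it by $(\log n)^{1/\alpha}$. The resulting pair $(A,B)$ satisfies $\mathbb E\|A-B\|^\alpha=\mathcal W_\alpha^\alpha/\log n$. Its components represent
$$\hat S_n=\frac1{n\log n}\sum_i\|y_i\|^\alpha\delta_{y_i/\|y_i\|}$$
and the analogous measure $\hat S_n'$. Thus $\mathcal W_\alpha^\alpha/\log n\ge T_\alpha(\hat S_n,\hat S_n')$. By Lemma B.3(a), $\hat S_n\to S$ and $\hat S_n'\to S'$ weakly. Lemma B.2 gives the lower bound.

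*Upper bound.* Let $(A_i,B_i)$ be i.i.d. copies of a bounded optimal pair, and let $R_i$ be independent Pareto($\alpha$) variables. The vectors $R_iA_i$ and $R_iB_i$ have spectral measures $S$ and $S'$. By Lemma B.3(b) and (A.6), their empirical laws are at $\mathcal W_\alpha$-distance $o_{\mathbb P}((\log n)^{1/\alpha})$ from those of $y$ and $y'$.

The vector $R_i(A_i-B_i)$ has a spectral measure of mass $T_\alpha(S,S')$. By Lemma B.3(a),
$$\frac1{n\log n}\sum_i\|R_iA_i-R_iB_i\|^\alpha\to T_\alpha(S,S').$$
The triangle inequality completes the proof. ■

### B.3 Proof of Theorem 2.4

Lemma B.1 and Section B.2 give (2.4) for each fixed $\theta$. By compactness of $\Theta_N$, we have $\|G_\theta(z)-G_{\theta'}(z)\|\le C\|\theta-\theta'\|\,\|z\|$ on $[1,\infty)^N$. So $(L_n/\log n)^{1/\alpha}$ is Lipschitz in $\theta$, with constant
$$C\Big(\frac1{n\log n}\sum_i\|Z^{(i)}\|^\alpha\Big)^{1/\alpha}\to CN^{1/\alpha}.$$
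A finite net of $\Theta_N$ then makes the convergence uniform. It follows that $T_\alpha(S_F,S_{\hat\theta})\to\min_\theta T_\alpha(S_F,S_\theta)$.

We now compute this minimum. Let $S'$ be carried by $u_1,\dots,u_N$, and let $h=\mathrm{dist}(\cdot,\bigcup_k\mathbb R_+u_k)^\alpha\in\mathbb H_\alpha$. If $B\triangleleft S'$, then $\mathbb E\,h(B)=0$, so $B$ lies on the rays. For $A\triangleleft S_F$ this gives
$$\mathbb E\|A-B\|^\alpha\ge\mathbb E\,h(A)\ge q_N(S_F).$$

Conversely, take any $N$ rays. Since $A\ge0$, replacing a point by its positive part brings it no farther from $A$. We may therefore assume that the $u_k$ are non-negative and distinct. Let $B$ be a nearest point to $A$ on the rays, so that $\|B\|\le\|A\|$. Then $B$ represents the spectral measure of the linear generator with columns
$$w_k=\big(\mathbb E[\|B\|^\alpha;\ B\in\mathbb R_+u_k]\big)^{1/\alpha}u_k .$$
Minkowski's inequality and (2.1) give $\|w_k\|\le\sum_j(\mathbb EA_j^\alpha)^{1/\alpha}=d$. By (H) this generator is in the class, so the minimum equals $q_N(S_F)$.

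Finally, $h_x^{1/\alpha}$ is 1-Lipschitz for $x\in[0,1]^d$. Minkowski's inequality gives
$$|\ell_F(x)^{1/\alpha}-\lambda_\theta(x)^{1/\alpha}|\le T_\alpha(S_F,S_\theta)^{1/\alpha}.$$
Since $\ell_F(x)\le d$ and $\mathrm{Err}\le d-1$, inequality (2.3) yields $\mathrm{Err}(\theta)\le C(d,\alpha)\,T_\alpha(S_F,S_\theta)^{1/\alpha}$. ■

### B.4 Proof of Theorem 2.5

Both assumptions imply $N/n\to0$. We work at the scale of the $N$-th largest observation, and set
$$y_i=(N/n)^{1/\alpha}Y^{(i)},\qquad g_i(\theta)=(N/n)^{1/\alpha}G_\theta(Z^{(i)}),\qquad v_k=N^{1/\alpha}w_k .$$
The variables $E_{ik}=n(Z_k^{(i)})^{-\alpha}$ form an $n\times N$ array of independent uniforms on $(0,n)$. Given $v=(v_k)$, let $\Xi(v)$ be the cloud of the $nN$ points $\xi_{ik}=E_{ik}^{-1/\alpha}v_k$. Write $\bar D=N^{-1/p}D$, and $\mu[a]=N^{-1}\sum_i\delta_{a_i}$ for a cloud $a$.

By Lemma B.1, with $S=S_F$,
$$\mu[y]\to\nu_S,\qquad\mu[y](\|\cdot\|\ge r)\le K_nr^{-\alpha}\ \text{ for all }r>0,\qquad K_n=O_{\mathbb P}(1).\tag{B.8}$$
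The proof uses only (B.8), the non-negativity of the data, their independence from the noise, and $|S|\ge1$.

**Lemma B.4.** *Let $a$ and $b$ be sequences of random clouds with $\mu[a]\to\nu$, where $\nu$ charges no sphere centred at $0$.*

*(a) If $\bar D(a,b)\to0$, then $\mu[b]\to\nu$.*

*(b) Suppose that $\mu[b]\to\nu$ and that both clouds lie in a fixed ball. Then for each $r>0$,*
$$\bar D(a,b)^p\le\int_{\|y\|\le r}\|y\|^p\,d(\mu[a]+\mu[b])+o_{\mathbb P}(1).$$

*Proof.* (a) Let $f\in\mathcal T$ vanish on $\{\|y\|\le2r\}$, and let $\delta<r$. In an optimal matching, at most $N\bar D^p/\delta^p$ pairs are more than $\delta$ apart. On each other pair, $f$ changes by at most $\mathrm{Lip}(f)\,\delta$, and only if $\|a_i\|>r$. Let $n\to\infty$, then $\delta\to0$.

(b) Partition the part of the ball where $\|y\|>r$ into finitely many $\nu$-continuity sets of diameter at most $\delta$. Match within these sets, and send all other points to $0$. Only $o_{\mathbb P}(N)$ points of norm above $r$ are unmatched. The matched pairs contribute at most $\delta^p\nu(\|y\|>r)+o_{\mathbb P}(1)$ to $\bar D^p$. Let $\delta\to0$. □

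The next lemma is the main construction. A few latent coordinates reproduce the largest observations exactly, and others reproduce $\nu_S$ below them. Let $k(i)$ index a point of largest norm among $\xi_{i1},\dots,\xi_{iN}$.

**Lemma B.5.** *For every $\eta>0$ there are a constant $C$ and random vectors $v_k\in[0,C]^d$ such that, for large $n$, with probability at least $1-\eta$,*
$$\bar D(y,\Xi(v))\le\eta,\qquad\frac1N\sum_i\sum_{k\ne k(i)}\|\xi_{ik}\|^p\le\eta^p.\tag{B.9}$$

*Proof.* *Step 1: a supply of isolated noise values.* Call a column $k\le N/2$ *isolated* if exactly one of its entries is at most $1$. Denote this entry by $\tau_k$ and its row by $i_k$. Columns are isolated independently, with probability $(1-1/n)^{n-1}\ge e^{-1}$.

Discard the isolated columns whose row $i_k$ is shared with another isolated column. Their expected number is at most $N^2/n=o(N)$. So, with probability tending to one, $M\ge N/6$ columns remain. Given these columns and their rows, the $\tau_k$ are i.i.d. uniform on $(0,1)$. Order them as $\tau_{k_1}\le\dots\le\tau_{k_M}$, and order the data by decreasing norm as $y_{(1)},y_{(2)},\dots$

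By (A.5) and (B.8), there is $K$ such that, for large $n$, the following event has probability at least $1-\eta/2$:
$$M\ge N/6,\qquad\tau_{k_m}\le Km/N\ \ (m\le M),\qquad\|y_{(m)}\|^\alpha\le KN/m\ \ (m\le n).$$
We use the construction below on this event, and take $v=0$ outside it. Fix $0<\varepsilon<1/(6K)$, and put
$$a=2|S|e^\varepsilon,\qquad R=(a/\varepsilon)^{1/\alpha}.$$
The number $m_0$ of data points of norm above $R$ is at most $K\varepsilon N\le M$.

*Step 2: the largest observations.* Set
$$v_{k_m}=\tau_{k_m}^{1/\alpha}\,y_{(m)}\quad(m\le m_0),$$
and $v_k=0$ for the other $k\le N/2$. Then $\|v_{k_m}\|^\alpha\le K^2$, and column $k_m$ produces exactly the point $y_{(m)}$ in row $i_{k_m}$.

Call the other points of these columns *spurious*. Given everything used so far, the corresponding entries are uniform on $(1,n)$. Hence the conditional expectation of $N^{-1}\sum\|\xi_{ik}\|^p$, summed over the spurious points, is at most
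$$K\varepsilon\cdot K^{2p/\alpha}\int_1^\infty t^{-p/\alpha}\,dt=O(\varepsilon).\tag{B.10}$$
The integral is finite because $p>\alpha$.

*Step 3: the remaining observations.* For $k>N/2$, draw independent directions $u_k\sim S/|S|$, and set
$$v_k=a^{1/\alpha}u_k\,\mathbb 1\{\min_iE_{ik}>\varepsilon\}.$$
These columns are independent, and they produce a cloud $\Xi'$ in the ball of radius $R$. For $f\in\mathcal T$, the sum $\sum_if(\xi_{ik})$ over one column has bounded variance. Its mean is
$$\Big(1-\frac\varepsilon n\Big)^{n-1}\int_\varepsilon^n\!\!\int f\big((a/t)^{1/\alpha}u\big)\frac{S(du)}{|S|}\,dt\ \longrightarrow\ 2\int_{\|y\|\le R}f\,d\nu_S .$$
So $\mu[\Xi']$ converges to the restriction of $\nu_S$ to that ball. The cloud $y'$ of data points of norm at most $R$ has the same limit.

The integral of $\|y\|^p$ over $\{\|y\|\le r\}$ is $O(r^{p-\alpha})$ for $\mu[y']$, by the bound on $\|y_{(m)}\|$. For $\mu[\Xi']$, its expectation is at most
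$$\int_{ar^{-\alpha}}^\infty(a/t)^{p/\alpha}dt=O(r^{p-\alpha}).\tag{B.11}$$
Lemma B.4(b) with $r\to0$ gives $\bar D(y',\Xi')\to0$. Send the spurious points to $0$. By (B.10) and Markov's inequality, the first bound in (B.9) holds once $\varepsilon$ is small.

*Step 4: one significant point per row.* For the second bound, it is enough to delete any one point from each row and to estimate the sum over those that remain.

The $m_0$ reproduced observations lie in distinct rows; delete them. Let $c=\max(1,ar^{-\alpha})$. A point of $\Xi'$ of norm above $r$ has $E_{ik}\le c$. Delete it if no other entry of its row is at most $c$. Such a row contains no reproduced observation.

The expected number of undeleted points of $\Xi'$ of norm above $r$ is at most $c^2N^2/n=o(N)$, and each has norm at most $R$. All other remaining points are covered by (B.10) and (B.11). Choose $\varepsilon$ small, then $r$ small. □

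The trained weights depend on the noise. We therefore need counting estimates that hold for all weights at once. Let $M_k(t)=\#\{i:E_{ik}<t\}$, and let $I_k(m)$ be the set of rows holding the $m$ smallest entries of column $k$.

**Lemma B.6.** *Fix $\eta\in(0,1)$ and an integer $J\ge1$.*

*(a) The variables $V_k=\sup_{0\le t\le n}(|M_k(t)-t|-\eta t)$ satisfy $\mathbb EV_k\le C_\eta$, uniformly in $n$.*

*(b) With probability tending to one, all non-negative integers $n_1,\dots,n_N$ with $\sum_kn_k\le JN$ satisfy*
$$\#\bigcup_kI_k(n_k)\ge\sum_kn_k-\eta N .$$

*Proof.* (a) By monotonicity of $M_k$,
$$V_k\le2+\sum_{m=1}^n\big(|M_k(m)-m|-\eta m\big)_+ .$$
The variable $M_k(m)$ is binomial with mean $m$, so its sixth central moment is at most $Cm^3$. The $m$-th term thus has expectation at most $Cm^3/(\eta m)^5$, which is summable.

(b) There are at most $2^{(J+1)N}$ choices of $(n_k)$. Fix one, and reveal the rows of the sets $I_k(n_k)$ one at a time. For $n\ge2JN$, each row repeats an earlier one with conditional probability at most $2JN/n$. So the probability of at least $\eta N$ repeats is at most $2^{JN}(2JN/n)^{\eta N}$. Since $N/n\to0$, the union bound tends to zero. □

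We now prove the theorem in three steps.

*The minimal rescaled loss vanishes.* In case (a), match $g_i(\theta)$ with the point $\xi_{ik}$ for which $Z_k^{(i)}$ is largest, and send the other points of the row to $0$. By (2.2) and $q\le p$,
$$\sup_\theta\bar D\big(g(\theta),\Xi(v(\theta))\big)\le\Lambda_N\Big(\frac Nn\Big)^{1/\alpha}\Big(\sum_i(Z_{(2)}^{(i)})^q\Big)^{1/q}=O_{\mathbb P}\big(\Lambda_NN^{2/\alpha}n^{1/q-1/\alpha}\big)\to0.\tag{B.12}$$
Here we used $\mathbb EZ_{(2)}^q\le CN^{q/\alpha}$, which holds because $q<2\alpha$.

In case (b), we have $\|g_i-\xi_{ik(i)}\|\le\sqrt d\max_{k\ne k(i)}\|\xi_{ik}\|$. The vectors of Lemma B.5 therefore satisfy $\bar D(g,\Xi(v))\le(1+\sqrt d)\eta$.

In both cases, the columns $N^{-1/\alpha}v_k$ from Lemma B.5 lie in $[0,d]^d$ for large $N$. Hence $\min_\theta\bar D(y,g(\theta))\to0$. By (A.6), $\bar D(y,g(\hat\theta))$ is at most twice this minimum. Lemma B.4(a) then gives $\mu[g(\hat\theta)]\to\nu_S$.

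*The exceedance counts are correct.* Fix $x\in[0,1]^d$ and $t>0$. Put $\ell(x)=\int h_x\,dS$, $\hat v=v(\hat\theta)$ and $n_k=M_k(t\,h_x(\hat v_k))$. We claim that
$$\frac1N\sum_kn_k=\mu[\Xi(\hat v)](h_x>1/t)\longrightarrow t\,\ell(x).\tag{B.13}$$
In case (a), this follows from (B.12) and Lemma B.4(a).

In case (b), $h_x(g_i)=\max_kh_x(\xi_{ik})$, so
$$\frac1N\,\#\bigcup_kI_k(n_k)=\mu[g(\hat\theta)](h_x>1/t)\to t\,\ell(x).$$
Apply Lemma B.6(b) with $J>t\ell(x)+2$. If $\sum_kn_k>JN$, we can decrease the $n_k$ until their sum is $JN$, and the union then has at least $(J-1)N$ elements. This has probability tending to zero. Otherwise the sum and the size of the union differ by at most $\eta N$. Since $\eta$ is arbitrary, (B.13) follows.

*The counts determine the stdf.* In both cases $\sup_{\theta,k}\|v_k(\theta)\|^\alpha=o(n)$, so $t\,h_x(\hat v_k)\le n$ for large $n$. Also $N^{-1}\sum_kh_x(\hat v_k)=\lambda_{\hat\theta}(x)$. Lemma B.6(a) and (B.13) give
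$$|\ell(x)-\lambda_{\hat\theta}(x)|\le\eta\,\lambda_{\hat\theta}(x)+\frac1{tN}\sum_kV_k+o_{\mathbb P}(1).$$
The middle term has expectation at most $C_\eta/t$. Letting $n\to\infty$, then $t\to\infty$, then $\eta\to0$, we obtain $\lambda_{\hat\theta}(x)\to\ell(x)$.

Taking $x=e_j$ shows that the Lipschitz constants of $\lambda_{\hat\theta}$ are bounded in probability. So the convergence is uniform on $[0,1]^d$, and (2.3) concludes. ■

### B.5 Proof of Proposition 2.2

Let $P^0$ be the law of $Z_1\mathbf 1$, which is in the class by (H). We use the following fact:
$$Q_{\theta_m}\to P^0\text{ weakly}\quad\Longrightarrow\quad\lambda_{\theta_m}(x)\to\max_jx_j\ \text{ uniformly on }[0,1]^d.\tag{B.14}$$
Indeed, every limit point $\theta\in\Theta_N$ satisfies $Q_\theta=P^0$. The law determines the spectral measure, and $\lambda_\theta(x)$ is jointly continuous.

Let $U,V_1,\dots,V_d$ be independent uniforms. Set $X_j=U^{-1/\alpha}$ if $U>\varepsilon$, and $X_j=(\varepsilon V_j)^{-1/\alpha}$ otherwise. The law $P^\varepsilon$ of $X$ has Pareto($\alpha$) margins and stdf $\sum_jx_j$. Moreover $\mathcal W_p^p(P^\varepsilon,P^0)=O(\varepsilon^{1-p/\alpha})$.

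Convergence in $\mathcal W_p$ is equivalent to weak convergence together with convergence of $p$-th moments [Vil09, Theorem 6.9]. So $\mathcal W_p(P_n,P^\varepsilon)\to0$ with true margins. In each coordinate, the two standardizations are ordered in the same way. Their mean $p$-th power difference is thus $\mathcal W_p^p$ between their empirical margins, both of which converge to the Pareto law. Hence the convergence also holds with empirical margins.

The networks are uniformly Lipschitz, so $\sup_\theta\mathcal W_p(Q_{\theta,n},Q_\theta)\to0$. Minimality of $\hat\theta$ now gives
$$\mathcal W_p(Q_{\hat\theta},P^0)\le2\,\mathcal W_p(P^\varepsilon,P^0)+o_{\mathbb P}(1).$$
For small $\varepsilon$, (B.14) yields $\ell_{\hat\theta}(\mathbf 1)\le1+\eta$ with probability tending to one, while $\ell_F(\mathbf 1)=d$.

For the last assertion, it suffices to prove the conclusion of (B.14) for non-negative matrices $W$, with any number of columns, such that the law of $WZ$ tends to $P^0$ in $\mathcal W_p$. The means converge, so the row sums tend to $1$; normalize them to equal $1$. Fix $r\in(1,\alpha)$. By Minkowski's inequality and uniform integrability, $\mathbb E(WZ)_j^r\to\mathbb EZ_1^r$.

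Suppose that all entries of row $j$ are at most $1-c$, where $0<c\le1/3$. The entries can then be split into two groups, each of total weight at least $c$. Jensen's inequality gives
$$\mathbb E(WZ)_j^r\le\mathbb E\big(cZ_1+(1-c)Z_2\big)^r<\mathbb EZ_1^r .$$
So the largest entry of each row tends to $1$. These entries eventually lie in the same column, because $(WZ)_1-(WZ)_j\to0$. The conclusion of (B.14) follows. ■

**Remark B.7.** The population Jensen–Shannon criterion of the original GAN fails in the same way for fixed $N$, and for every $\alpha>0$. The laws $P^\varepsilon$ and $P^0$ are within $\varepsilon$ in total variation. By Pinsker's inequality, the laws of the minimizers tend to $P^0$ as $\varepsilon\to0$, and (B.14) applies.

### B.6 Proof of Theorem 2.6

Part 1 follows from Proposition 2.2.

For part 2, cover $\mathbb S$ by $N$ balls of radius $C_dN^{-1/(d-1)}$ centred on $\mathbb S$. This gives $q_N(S_F)^{1/\alpha}\le|S_F|^{1/\alpha}C_dN^{-1/(d-1)}$. Apply Theorem 2.4 and the boundedness of $\mathrm{Err}$.

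For part 3, suppose that $\mathcal R_N>\eta$ for infinitely many $N$. Choose $F_N$ with $\limsup_n\mathbb E\,\mathrm{Err}(\hat\theta)>\eta$. Along a subsequence, $S_{F_N}$ converges weakly to some $S$ with $|S|\ge1$. Then $\ell_{F_N}(x)\to\ell(x)=\int h_x\,dS$ uniformly on $[0,1]^d$. Choose $n=n_N$ growing so fast that:

- $\mathbb E\,\mathrm{Err}(\hat\theta)>\eta$;
- condition (a) of Theorem 2.5 holds;
- $(n/N)\,\mathbb P((N/n)^{1/\alpha}Y\in\cdot)\to\nu_S$ under $F_N$.

The last requirement can be met because the convergence is metrizable. Lemma B.1(b) gives (B.8), and Section B.4 shows that $\lambda_{\hat\theta}\to\ell$ uniformly. By (2.3), $\mathbb E\,\mathrm{Err}(\hat\theta)\to0$, a contradiction. ■

### B.7 Proofs of Corollary 3.1 and Proposition 3.2

*Proof of Corollary 3.1.* We have $L_n^{\mathcal D}\le\kappa L_n$, so $L_n^{\mathcal D}(\hat\theta)\le\kappa\min_\theta L_n(\theta)$.

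Let $\alpha>1$. The class $\mathcal D$ defines a pseudometric bounded by $\kappa\mathcal W_1$. If it vanishes between $Q_\theta$ and $P^0$, the integrals of the $\phi_{x,b}$ show that $h_x$ has the same law under both. Then $\lambda_\theta(x)=\max_jx_j$. The compactness argument of Section B.5 therefore applies to this pseudometric.

Let $\alpha=1$, so that $\phi_{x,0}=h_x$. By Lemma B.3(a),
$$\frac1{\log n}\int h_x\,d(P_n-Q_{\theta,n})\to\ell_F(x)-\lambda_\theta(x).$$
The Lipschitz argument of Section B.3 makes this uniform in $(x,\theta)$. Hence $\sup_x|\ell_F(x)-\lambda_{\hat\theta}(x)|\le\kappa\,q_N(S_F)+o_{\mathbb P}(1)$, and (2.3) applies.

Let $\alpha<1$, in the setting of Section B.4, case (a). Since $\phi_{x,b}(cy)=c\,\phi_{x,b/c}(y)$ for $c>0$,
$$\Big|\int\phi_{x,b}\,d\big(\mu[y]-\mu[g(\hat\theta)]\big)\Big|\le2\kappa\min_\theta\bar D(y,g(\theta))\to0 .$$
By (B.12), the left side still tends to zero with $\Xi(\hat v)$ in place of $g(\hat\theta)$. For $0<b<b'$, the bounded continuous function $(\phi_{x,b}-\phi_{x,b'})/(b'-b)$ lies between the indicators of $\{\max_jx_jy_j>b'\}$ and $\{\max_jx_jy_j>b\}$. Replace $x_j$ by $x_j^{1/\alpha}$, and squeeze the level $t^{-1/\alpha}$ from both sides. This gives (B.13). The rest of Sections B.4 and B.6 is unchanged. ■

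*Proof of Proposition 3.2.* (a) If $S_\theta\ne0$ and $p\ge\alpha$, then $\mathbb E\|G_\theta(Z)\|^p=\infty$. The claim follows from
$$nL_n(\theta)\ge2^{1-p}\sum_i\|G_\theta(Z^{(i)})\|^p-\sum_i\|Y^{(i)}\|^p .$$

(b) Clipping changes $O_{\mathbb P}(1)$ noise variables, each by $O_{\mathbb P}(n^{1/\alpha})$. So it changes $L_n^{1/\alpha}$ by $O_{\mathbb P}(1)$, uniformly in $\theta$. By (2.4),
$$\Delta_n=\sup_\theta\big|L_n'(\theta)/\log n-T_\alpha(S_F,S_\theta)\big|\to0 .$$
Moreover $\Delta_n\le C(1+a_n+b_n)$, where
$$a_n=\frac1{n\log n}\sum_i\|Y^{(i)}\|^\alpha,\qquad b_n=\frac1{n\log n}\sum_{i,k}\min\big((Z_k^{(i)})^\alpha,n\big).$$
The variable $a_n$ depends only on the data and is $O_{\mathbb P}(1)$. The terms of the second sum are independent, with mean $1+\log n$ and second moment at most $2n$. So $b_n$ is bounded in $L^2$.

Uniform integrability gives $\mathbb E[\Delta_n;\,a_n\le K]\to0$ for every $K$, and hence $\mathbb E[\Delta_n\mid\text{data}]\to0$. This is (2.4) for the averaged loss. The rest of Section B.3 is unchanged. ■

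## References

[BBR06] F. Bassetti, A. Bodini, and E. Regazzini. On minimum Kantorovich distance estimators. *Statistics & Probability Letters*, 76, 2006.

[BJGR19] E. Bernton, P. E. Jacob, M. Gerber, and C. P. Robert. On parameter estimation with the Wasserstein distance. *Information and Inference*, 8, 2019.

[BST21] G. Biau, M. Sangnier, and U. Tanielian. Some theoretical insights into Wasserstein GANs. *Journal of Machine Learning Research*, 22, 2021.

[BSW18] D. P. Bourne, B. Schmitzer, and B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

[CPSV18] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. *Journal of Functional Analysis*, 274, 2018.

[dVS18] C. de Valk and J. Segers. Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061.

[EKS12] J. Einmahl, A. Krajina, and J. Segers. An M-estimator for tail dependence in arbitrary dimensions. *Annals of Statistics*, 40, 2012.

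[Fal19] M. Falk. *Multivariate Extreme Value Theory and D-Norms*. Springer, 2019.

[Fel71] W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, second edition, 1971.

[FG10] A. Figalli and N. Gigli. A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. *Journal de Mathématiques Pures et Appliquées*, 94, 2010.

[FI23] V. Fomichov and J. Ivanovs. Spherical clustering in detection of groups of concomitant extremes. *Biometrika*, 110, 2023.

[GD26] M. Gupta and A. Deo. Simulating stress laws under extremal dependence: characterizing what generative models must preserve. arXiv:2608.13056.

[GGP24] S. Girard, E. Gobet, and J. Pachebat. Deep generative modeling of multivariate dependent extremes. Preprint, 2024.

[HCL+21] T. Huster et al. Pareto GAN: extending the representational power of GANs to heavy-tailed distributions. *ICML*, 2021. arXiv:2101.09113.

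[HF06] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[HL06] H. Hult and F. Lindskog. Regular variation for measures on metric spaces. *Publications de l'Institut Mathématique*, 80, 2006.

[JW20] A. Janßen and P. Wan. $k$-means clustering of extremes. *Electronic Journal of Statistics*, 14, 2020.

[LMS18] M. Liero, A. Mielke, and G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 211, 2018.

[LNF23] N. Lafon, P. Naveau, and R. Fablet. A VAE approach to sample multivariate extremes. arXiv:2306.10987.

[LRS25] S. Lhaut, H. Rootzén, and J. Segers. Simulation of multivariate extremes: a Wasserstein–Aitchison GAN approach. arXiv:2504.21438.

[SH23] T. Staudt and S. Hundrieser. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499.

[Vil09] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

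[ZBM+23] X. Zhang, J. Blanchet, Y. Marzouk, V. A. Nguyen, and S. Wang. Wasserstein-based minimax estimation of dependence in multivariate regularly varying extremes. arXiv:2312.09862.
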